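\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\mathsf{sign}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{A short proof of the stability of Gaussian priors in optimal $L^1$ estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $Y=X+Z$, with $Z$ standard normal and independent of $X$. Barnes and Dytso proved that if the conditional median of $X$ given $Y$ is within $\varepsilon$ of a linear function, in a summable sense, then the $n$-th Hermite coefficient of the prior density is $\mathcal{O}(n^{1/4}\varepsilon)$ for $n\ge1$. Their proof inverts an adjoint operator on each Hermite function by Fourier analysis.

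We give a short real-variable proof in which one contraction estimate replaces the inversion. It shows that the Wasserstein distance from an arbitrary prior to the Gaussian is at most a constant times the uniform distance from the conditional median to the linear function. The theorem of Barnes and Dytso follows because the $n$-th Hermite function has Lipschitz constant $\mathcal{O}(n^{1/4})$. Their boundedness and decay assumptions are not needed, and the constants depend only on the slope.
\end{abstract}

\section{Introduction}

A Bayesian estimator carries information about the prior that produced it. The best known instance is that, in Gaussian noise, a linear optimal estimator points to a Gaussian prior. Since linearity is rarely exact, one would like such a conclusion to survive small errors.

Throughout, the observation is
\begin{equation}
Y=X+Z,\qquad Z\sim\mathcal{N}(0,1),
\end{equation}
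with $X$ and $Z$ independent. The posterior law of $X$ given $Y=y$ is proportional to $\rme^{-(x-y)^2/2}P_X(\rmd x)$, and we write $\psi(y)=\mathsf{med}(X|Y=y)$ for any of its medians. This is the optimal estimator under $L^1$ loss. We fix a slope $a\in(0,1)$ and put
\begin{equation}
\sigma^2=\frac{a}{1-a},
\end{equation}
so that the prior $\mathcal{N}(0,\sigma^2)$ gives $\psi(y)=ay$. The stability problem is to bound the distance from $P_X$ to this prior in terms of the distance from $\psi(y)$ to $ay$. The main theorem of Barnes and Dytso \cite[Thm.~2]{BD} gives such a bound for the Hermite coefficients of the prior density. The purpose of this paper is to prove that theorem more simply.

\subsection{Past Work}

For $L^2$ loss, stability was obtained with characteristic functions by Calmon, Polyanskiy and Wu \cite{CPW}. A version with better constants appears in \cite[Thm.~1]{BD}. We do not revisit that case.

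For $L^1$ loss, Barnes, Dytso, Liu and Poor \cite{BDLP} showed that only a Gaussian prior has an exactly linear conditional median. They reweighted the prior to obtain a convolution equation, used positivity to bound the growth of the reweighted measure, and solved the equation in tempered distributions. Earlier, Letac, Mattner and Piccioni \cite{LMP} had treated the corresponding question for medians of natural exponential families. They differentiated the same convolution equation to reach a mean value equation, and then applied a theorem of Deny \cite{Deny}. Both papers concern exact linearity.

The only proof of the $L^1$ stability theorem known to us is the original one in \cite{BD}. It first shows that $\psi$ is monotone, by a derivative identity and the FKG inequality. It then estimates an integral operator applied to the density twice, once for growth and once for smallness. Next, it constructs a preimage of each Hermite function under the adjoint operator by dividing Fourier transforms, and controls the preimages through bounds on Dawson's function, Gamma integrals and Stirling's formula. A separate argument justifies the passage to the adjoint.

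We borrow several ideas, and prove them in the form needed. The reweighted measure $\mu$ and the kernel $g$ below come from \cite{BDLP}, as does the observation that $g*\mu$ controls the local mass of $\mu$. Bounding $(g*\mu)'$ by the mass near the median comes from \cite{BD}. The mean value kernel $p$ comes from \cite{LMP}. The new step is to use the two kernels together: subtracting a small multiple of $g$ from $p$ produces a strict contraction. This is in the spirit of Doeblin's minorization argument for Markov chains; see \cite[Ch.~16]{MT}. Our bound for Hermite functions uses the classical method of Sonin; see \cite[Ch.~VII]{Szego}.

\subsection{Contributions}

\begin{itemize}
\item We prove \cite[Thm.~2]{BD}, with the same order $n^{1/4}\varepsilon$, without Fourier transforms, adjoint operators, Dawson's function, Stirling's formula or monotonicity of the median. Beyond basic integration theory, we use only the orthonormality of the Hermite functions and their differential equation.
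\item The same argument gives more. It applies to every prior, needs only a uniform bound on $|\psi(y)-ay|$, and controls all Lipschitz test functions at once.
\end{itemize}

Section~\ref{sec:prelim} contains two short lemmas. Section~\ref{sec:main} proves the Wasserstein bound and deduces the theorem of \cite{BD}. Section~\ref{sec:conclusion} gives closing remarks.

\section{Technical Preliminaries}
\label{sec:prelim}

Neither lemma in this section involves the prior. From now on, $C$ denotes a finite constant that depends only on $a$ and may change from line to line.

\subsection{Two Kernels and a Contraction}

Define the even functions
\begin{equation}
k(t)=\rme^{-\frac{t^2}{2a}},\qquad
g(t)=\frac12\int_{|t|}^\infty k(s)\,\rmd s,\qquad
p(t)=\frac{|t|}{2a}\,k(t).
\end{equation}
Direct integration gives
\begin{equation}\label{eq:kernels}
\int_{|t|}^\infty p(s)\,\rmd s=\frac{k(t)}{2},\qquad \int_\bbR p=1,\qquad \int_\bbR g=a.
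\end{equation}
Also $0<g\le g(0)k$, because $k(|t|+s)\le k(t)k(s)$ for $s\ge0$.

\begin{lem}\label{lem:contraction}
There are $\theta,\eta>0$, depending only on $a$, such that
\begin{equation}
q:=\int_\bbR|p(t)-\theta g(t)|\,\rme^{\eta|t|}\,\rmd t<1.
\end{equation}
\end{lem}
\begin{proof}
The function $(|p-\theta g|-p)/\theta$ is bounded in absolute value by $g$. As $\theta\downarrow0$, it tends to $-g$ wherever $p>0$, that is, away from the origin. By dominated convergence, $\int|p-\theta g|=1-a\theta+o(\theta)$. Fix $\theta>0$ for which this is less than $1$. Both kernels have Gaussian tails, so dominated convergence also gives $q<1$ for small $\eta>0$.
\end{proof}

We fix these $\theta$ and $\eta$, and work with the norm
\begin{equation}
\|F\|=\int_\bbR|F(x)|\,\rme^{-\eta|x|}\,\rmd x.
\end{equation}
Tonelli's theorem gives
\begin{align}
\|(p-\theta g)*F\|&\le q\,\|F\|, \label{eq:young}\\
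\|F\|&\le\eta^{-1}\|F'\|\quad\text{if $F$ is locally absolutely continuous and $F(0)=0$.}\label{eq:hardy}
\end{align}
For \eqref{eq:young}, use $\rme^{-\eta|x|}\le\rme^{\eta|t|}\rme^{-\eta|x-t|}$. For \eqref{eq:hardy}, a standard Hardy inequality, write $F(x)=\int_0^xF'(t)\,\rmd t$ and use $\int_{|t|}^\infty\rme^{-\eta x}\,\rmd x=\eta^{-1}\rme^{-\eta|t|}$.

\subsection{Hermite Functions}

The functions
\begin{equation}
h_n(x)=\frac{\rme^{x^2/2}}{\pi^{1/4}2^{n/2}\sqrt{n!}}\,\frac{\rmd^n}{\rmd x^n}\rme^{-x^2},\qquad n\ge0,
\end{equation}
form an orthonormal basis of $L^2(\bbR)$ and satisfy $h_n''=(x^2-2n-1)h_n$ \cite[Ch.~V]{Szego}. The basis used in \cite{BD} is $H_n(x)=\sigma^{-1/2}h_n(x/\sigma)$. In particular, $H_0$ is a multiple of the $\mathcal{N}(0,\sigma^2)$ density.

\begin{lem}\label{lem:hermite}
For every $n\ge0$, we have $\sup_x|H_n'(x)|\le\sigma^{-3/2}(2n+1)^{1/4}$.
\end{lem}
\begin{proof}
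Write $h=h_n$. Multiplying the differential equation by $h$ and integrating gives $\int x^2h^2=2n+1-\int(h')^2\le2n+1$. The function $S=(h')^2-hh''$ vanishes at $\pm\infty$, and the differential equation gives $S'=-2xh^2$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}
\sup_x S(x)\le\frac12\int_\bbR|S'|=\int_\bbR|x|\,h^2\le\sqrt{2n+1}.
\end{equation}
At a point where $|h'|$ is largest, $h''=0$, and so $(h')^2=S\le\sqrt{2n+1}$ there. Rescaling gives the claim.
\end{proof}

\section{Main Results}
\label{sec:main}

We treat a general Lipschitz test function first, and then specialize to $H_n$.

\subsection{Stability in the Wasserstein Distance}

The \emph{Wasserstein distance} between probability measures $P$ and $Q$ with finite first moments is
\begin{equation}
W_1(P,Q)=\sup\left\{\left|\int\ell\,\rmd P-\int\ell\,\rmd Q\right|:\ \ell\text{ is $1$-Lipschitz}\right\}.
\end{equation}

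\begin{thm}\label{thm:W1}
There is a constant $C_a$, depending only on $a$, with the following property. Let $X$ be any real random variable and let $\delta\ge0$. If
\begin{equation}\label{eq:uniform}
|\psi(y)-ay|\le\delta\quad\text{for almost every }y,
\end{equation}
then $\E|X|<\infty$ and
\begin{equation}
W_1\big(P_X,\mathcal{N}(0,\sigma^2)\big)\le C_a\,\delta.
\end{equation}
\end{thm}

The linear rate is optimal: the prior $\mathcal{N}(b,\sigma^2)$ has $\psi(y)=ay+(1-a)b$ and lies at distance $|b|$ from $\mathcal{N}(0,\sigma^2)$. The case $\delta=0$ is the uniqueness theorem of \cite{BDLP} for $a\in(0,1)$.

The idea is to reweight the prior so that the Gaussian becomes a multiple of Lebesgue measure, and to study the distribution function $U$ of the deviation from such a multiple. The median condition makes both $p*U-U$ and $g*U$ small. Thus $U$ is almost fixed by convolution with $p-\theta g$. That map is a contraction, so $U$ is small.

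\begin{proof}
Let $\ell$ be $1$-Lipschitz. After subtracting a constant, we may assume that $\ell$ has mean zero under $\mathcal{N}(0,\sigma^2)$, which implies $|\ell(x)|\le|x|+\sigma$. We must show that $|\E\,\ell(X)|\le C\delta$.

A median minimizes the posterior absolute error, so \eqref{eq:uniform} gives $\E|X-aY|\le\delta+\E|X-Y|\le\delta+1$. Since $X-aY=(1-a)X-aZ$, Jensen's inequality gives $(1-a)\E|X|\le\delta+1$. This proves the claim when $\delta$ exceeds any fixed positive threshold that depends only on $a$. We may therefore assume that
\begin{equation}\label{eq:small}
\delta\le1\quad\text{and}\quad K\delta\le\eta/2,\qquad\text{where }K=2/g(2).
\end{equation}

\medskip\noindent\emph{Step 1: the median condition.}
Let $\mu(\rmd x)=\rme^{x^2/(2\sigma^2)}P_X(\rmd x)$ and $G=g*\mu$. Completing the square gives
\begin{equation}\label{eq:tilt}
k(x-ay)\,\mu(\rmd x)=\rme^{(1-a)y^2/2}\,\rme^{-(x-y)^2/2}P_X(\rmd x).
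\end{equation}
Thus $k*\mu$ is locally bounded and $(k*\mu)(0)\le1$. It follows that $G$ is finite and $G(0)\le g(0)$. By Fubini's theorem, $G$ is locally absolutely continuous, with
\begin{equation}\label{eq:Gprime}
G'(u)=\frac12\int_\bbR\sign(x-u)\,k(x-u)\,\mu(\rmd x)\quad\text{for a.e. }u.
\end{equation}

By \eqref{eq:uniform} and \eqref{eq:tilt}, for almost every $u$ the finite measure $k(x-u)\mu(\rmd x)$ has a median in $[u-\delta,u+\delta]$. Let $m_-$, $m_0$ and $m_+$ be its masses to the left of, in, and to the right of this interval. Neither $m_-$ nor $m_+$ exceeds half of the total, so $|m_+-m_-|\le m_0$. Since $k\le1$,
\begin{equation}\label{eq:median}
|G'(u)|\le\tfrac12\big(|m_+-m_-|+m_0\big)\le\mu\big([u-\delta,u+\delta]\big).
\end{equation}

\medskip\noindent\emph{Step 2: $G'$ is small.}
For every integer $j$, positivity of $\mu$ gives $\mu([j-2,j+2])\le G(j)/g(2)$. Integrating \eqref{eq:median} and using $\delta\le1$, we get
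\begin{equation}\label{eq:local}
\int_{j-1}^{j+1}|G'(u)|\,\rmd u\le2\delta\,\mu\big([j-2,j+2]\big)\le K\delta\,G(j).
\end{equation}
Hence $G(j\pm1)\le(1+K\delta)G(j)$, and \eqref{eq:small} gives $G(j)\le g(0)\rme^{\eta|j|/2}$ by induction. Summing the local masses, and summing \eqref{eq:local} with weights $\rme^{-\eta|j|}$, we obtain
\begin{equation}\label{eq:growth}
\mu\big([-R,R]\big)\le C\rme^{\eta R/2}\quad(R\ge0),\qquad\qquad\|G'\|\le C\delta.
\end{equation}

\medskip\noindent\emph{Step 3: the contraction.}
Put $c=G(0)/a$, and let $U$ be a right-continuous function with $\rmd U=\rmd\mu-c\,\rmd x$. By \eqref{eq:growth}, the variation of $U$ on $[-R,R]$ is $\mathcal{O}(\rme^{\eta R/2})$. So $\|U\|<\infty$, and all the integrals below converge absolutely.

Let $V=g*U$, and choose the additive constant in $U$ so that $V(0)=0$. Then $V'=g*\mu-ca=G-G(0)$ also vanishes at $0$. Two applications of \eqref{eq:hardy} give
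\begin{equation}\label{eq:V}
\|V\|\le\eta^{-2}\|G'\|.
\end{equation}
Next, Fubini's theorem and \eqref{eq:kernels} give, for almost every $u$,
\begin{equation}
(p*U)(u)-U(u)=\int_\bbR p(t)\big[U(u+t)-U(u)\big]\rmd t=\frac12\int_\bbR\sign(x-u)\,k(x-u)\,\rmd U(x)=G'(u).
\end{equation}
The last equality is \eqref{eq:Gprime}, since the odd kernel integrates to zero against $c\,\rmd x$. Therefore
\begin{equation}\label{eq:key}
U=(p-\theta g)*U+\theta V-G'\quad\text{a.e.}
\end{equation}
By \eqref{eq:young} and \eqref{eq:V}, we have $\|U\|\le q\|U\|+(1+\theta\eta^{-2})\|G'\|$. Since $q<1$ and $\|U\|<\infty$, it follows from \eqref{eq:growth} that $\|U\|\le C\delta$.

\medskip\noindent\emph{Step 4: back to the prior.}
Let $w(x)=\ell(x)\rme^{-x^2/(2\sigma^2)}$. The normalization of $\ell$ gives $\int w\,\rmd x=0$ and, almost everywhere,
\begin{equation}
|w'(x)|\le\Big(1+\frac{|x|(|x|+\sigma)}{\sigma^2}\Big)\rme^{-x^2/(2\sigma^2)}\le C\rme^{-\eta|x|}.
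\end{equation}
We integrate by parts, noting that $wU$ vanishes at $\pm\infty$:
\[
|\E\,\ell(X)|=\left|\int w\,\rmd\mu\right|=\left|\int w\,\rmd U\right|=\left|\int w'\,U\,\rmd x\right|\le C\|U\|\le C\delta.\qedhere
\]
\end{proof}

\subsection{Stability of the Hermite Coefficients}

We now obtain the theorem of Barnes and Dytso.

\begin{thm}\label{thm:hermite}
Let $X$ have density $f$, and let $\varepsilon\ge0$. Suppose that
\begin{equation}\label{eq:BD}
\left|\psi^{-1}(x)-\frac xa\right|\le b_i\quad\text{for }x\in[i,i+1),\ i\in\mathbb{Z},\qquad\text{where }\sum_ib_i\le\varepsilon.
\end{equation}
Then, for every $n\ge1$,
\begin{equation}
|\langle f,H_n\rangle|\le L_n\varepsilon,\qquad L_n=a\,C_a\,\sigma^{-3/2}(2n+1)^{1/4}=\mathcal{O}(n^{1/4}).
\end{equation}
\end{thm}

The statement in \cite[Thm.~2]{BD} has two further hypotheses, namely $f\le M$ and
\begin{equation}
\int_\bbR\exp\left(\frac{1-a}{2}y^2-\min_{|x-ay|\le\sqrt{2a\varepsilon}}\frac{(x-y)^2}{2}\right)|ay-\psi(y)|\,\rmd y\le B<\infty,
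\end{equation}
and both $M$ and $B$ enter the constants in its proof. We use neither hypothesis. From \eqref{eq:BD} we need only $\sup_ib_i\le\varepsilon$.

\begin{proof}
Taking $x=\psi(y)$ in \eqref{eq:BD} gives $|\psi(y)-ay|\le a\varepsilon$.\footnote{The same holds if $\psi^{-1}$ is read as a generalized inverse, or if \eqref{eq:BD} is assumed only almost everywhere. For almost every $x>\psi(y)$ we have $y\le\psi^{-1}(x)\le x/a+\varepsilon$, and for almost every $x<\psi(y)$ we have $y\ge\psi^{-1}(x)\ge x/a-\varepsilon$. Let $x\to\psi(y)$ from each side.} For $n\ge1$, the function $H_n$ is orthogonal to $H_0$, so it has mean zero under $\mathcal{N}(0,\sigma^2)$. By Lemma~\ref{lem:hermite}, and Theorem~\ref{thm:W1} with $\delta=a\varepsilon$,
\[
|\langle f,H_n\rangle|=|\E\,H_n(X)|\le\sup_x|H_n'(x)|\cdot W_1\big(P_X,\mathcal{N}(0,\sigma^2)\big)\le L_n\varepsilon.\qedhere
\]
\end{proof}

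The $L^2$ bound of \cite[Cor.~1]{BD} follows by the argument given there, now without the two extra hypotheses.

\begin{cor}
Suppose that \eqref{eq:BD} holds and $f\in L^2(\bbR)$. Let $c_n=\langle f,H_n\rangle$ and $A=\sum_{n\ge1}n^{1/4}|c_n|$. If $A<\infty$, then $\|f-c_0H_0\|_2^2\le CA\varepsilon$.
\end{cor}
\begin{proof}
By Parseval's identity, the left side equals $\sum_{n\ge1}c_n^2\le\varepsilon\sum_{n\ge1}L_n|c_n|$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Stability of the Gaussian prior under $L^1$ loss follows from the identity \eqref{eq:key} and the fact that $\int|p-\theta g|<1$ for small $\theta>0$. The Hermite functions enter only as test functions, and the factor $n^{1/4}$ comes from their Lipschitz constants. The argument also removes the decay assumption, whose relaxation was left open in \cite{BD}. We have not determined the best constant $C_a$; shifted Gaussians show that it is at least $1/(1-a)$. Our argument also does not cover the weaker hypothesis that $\E|\psi(Y)-aY|$ is small, which would be the closest analogue of the hypothesis used for $L^2$ loss.

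\end{document}
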